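# A Short Proof of Consistency for Change-Point Detection via a Ball Detection Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball detection function of Wang, Zhang, Pan, Chen and Zhang locates a distributional change in a dependent sequence of random objects from pairwise distances alone. Their main theorem states that its maximizer estimates a single change-point fraction with strong consistency. We give a short proof in their setting: the absolute regularity coefficients are $O(l^{-1-r})$ for some $r>0$, and the two distributions have positive Ball divergence. The proof evaluates the statistic at a few random times. These times are usually far apart, so Hoeffding's inequality for independent variables controls all candidate locations at once. No stationarity or trimming is needed, and a polynomial rate follows. For a fixed number of such changes at distinct limiting fractions, the same bound proves consistency of the hierarchical algorithm with a deterministic stopping threshold. We also show that the original theorem on multiple change-point locations is false as printed, and we prove corrected versions.

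**Keywords:** Ball divergence; Change-point detection; Strong consistency; Absolutely regular sequence; Random subsampling.

## 1. Introduction

A change-point estimator is useful only if it approaches the true location as the record grows. This can be hard to verify for directions, curves and other non-Euclidean observations. The statistic is then a nonlinear function of distances, and the observations are often serially dependent.

Many nonparametric estimators maximize a weighted discrepancy between the empirical distributions on the two sides of a candidate location. Carlstein (1988) and Dümbgen (1991) studied such estimators for independent data. Ben Hariz et al. (2007) obtained optimal rates in probability under dependence, with summability or bracketing conditions on the class of test functions. Matteson and James (2014) combined energy distance with hierarchical splitting. For observations in metric spaces, Dubey and Müller (2020) compared Fréchet means and variances, and Zhang et al. (2026) developed a self-normalized scan for time series.

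Wang et al. (2018) used the Ball divergence of Pan et al. (2018). Their main consistency result, Theorem 3.3.1, concerns an absolutely regular sequence with one change. The balls in their statistic are determined by the same dependent observations that are counted in them, so the statistic is a V-statistic of order four with a discontinuous kernel.

Their sequence of statements follows Matteson and James (2014), whose proof is the closest earlier argument we could consult; the arXiv text of Wang et al. omits its appendix. That route divides the statistic according to the regimes of its arguments and applies a strong law for U-statistics to each part. It then makes the convergence uniform over a trimmed range and passes to the maximizer. Under absolute regularity the strong law is itself a substantial theorem (Aaronson et al., 1996; Arcones, 1998). The short proof of Dehling et al. (2023) requires an almost everywhere continuous kernel, which can fail here when distances have ties.

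We replace this route by one application of Hoeffding's inequality. After time is attached to each observation as a coordinate, the statistic is a multiple of the conditional mean of an average over randomly drawn times. That average is close in distribution to an average of *iid* terms. The argument uses no ergodic theorem, strong law for U-statistics, H-decomposition or entropy bound. It also makes no reference to the regimes, so one bound serves for any number of changes.

The ingredients have familiar sources. Writing a U-statistic as an average of simpler averages goes back to Hoeffding (1963), and sampling its terms to Blom (1976). Comparing well-separated observations with independent ones is standard (Yoshihara, 1976; Yu, 1994). Our contribution is to combine these devices into a direct proof.

Section 2 defines the detection function and states the uniform bound. Section 3 gives the main theorem and its extensions to multiple change-points. Section 4 contains three counterexamples, and Section 5 concludes. Proofs are in the Appendix, where A.1 and A.2 prove the main theorem.

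## 2. Ball Detection in Dependent Sequences

### 2.1 Review of Ball Divergence

Let $(\mathrm A,\rho)$ be a separable metric space with closed balls $\bar B(u,s)$, and write $B_{uy}=\bar B(u,\rho(u,y))$. For a finite signed Borel measure $\sigma$ and a Borel probability $\omega$, define the seminorm $\|\sigma\|_\omega$ by
$$
\|\sigma\|_\omega^2=\iint \sigma(B_{uy})^2\,\omega(du)\,\omega(dy).
$$

**Definition 2.1.1** (Wang et al., 2018). The Ball divergence of two probabilities with scale parameter $\alpha\in[0,1]$ is $D_\alpha(\mu,\nu)=\|\mu-\nu\|^2_{\alpha\mu+(1-\alpha)\nu}$.

Clearly $0\le D_\alpha\le1$. With $a=\min(\alpha,1-\alpha)$ we have $\alpha\mu+(1-\alpha)\nu\ge a(\mu+\nu)$, so
$$
D_\alpha(\mu,\nu)\ge4a^2D_{1/2}(\mu,\nu). \tag{1}
$$

Positivity of $D_{1/2}$ is the only geometric condition we use. It holds in both settings in which Wang et al. assert that Ball divergence separates distributions.

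**Theorem 2.1.1.** *Let $\mu\ne\nu$ be Borel probabilities on a separable Banach space. If the space is finite dimensional, or if one of $\mu,\nu$ has full support, then $D_{1/2}(\mu,\nu)>0$.*

This is essentially due to Pan et al. (2018). For completeness, Appendix A.5 derives it from classical measure theory.

### 2.2 Ball Detection Function

Let $Z_1,\dots,Z_T$ be random elements of $\mathrm A$ with laws $P_1,\dots,P_T$. A *change-point* is an index $t$ with $P_t\ne P_{t+1}$. A *split* of the window $(K,L]$ is a triple of integers $0\le K<M<L\le T$. Put
$$
P_{K,L}=\frac1{L-K}\sum_{K<t\le L}P_t,\qquad w=\frac{(M-K)(L-M)}{T(L-K)},
$$
and define the Ball detection function
$$
v(K,M,L)=w\,\|P_{K,M}-P_{M,L}\|^2_{P_{K,L}}.
$$
The squared seminorm is a Ball divergence, and therefore
$$
0\le v\le w\le\min(M-K,L-M)/T. \tag{2}
$$

Suppose there is one change, from $\mu_1$ to $\mu_2$ at $\tau=\alpha T$, and let $x=M/T$. If $x\ge\alpha$, then $P_{0,M}-P_{M,T}=(\alpha/x)(\mu_1-\mu_2)$. Hence
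$$
v(0,\tau,T)-v(0,M,T)=\Big\{\alpha(1-\alpha)-\frac{\alpha^2(1-x)}x\Big\}D_\alpha(\mu_1,\mu_2)=\frac{\alpha(x-\alpha)}xD_\alpha(\mu_1,\mu_2).
$$
Reversing time covers $x\le\alpha$. With $a=\min(\alpha,1-\alpha)$, inequality (1) gives in both cases
$$
v(0,\tau,T)-v(0,M,T)\ge4a^3D_{1/2}(\mu_1,\mu_2)\,\frac{|M-\tau|}T. \tag{3}
$$

With several changes, it is a classical principle that a population CUSUM peaks at one of them (Vostrikova, 1981; Venkatraman, 1992). We use a quantitative form. When at least one change-point exists, let $d(M)$ be the distance from $M$ to the nearest one, divided by $T$.

**Theorem 2.2.1.** *Suppose there is at least one change-point. If $v\le\lambda$ at every split of $(K,L]$, then $v(K,M,L)\le\lambda\{1-d(M)^2\}$ for $K<M<L$.*

### 2.3 Ball Detection Function in Sample

Define $\hat v$ in the same way as $v$, with each $P_t$ replaced by the point mass $\delta_{Z_t}$. It also satisfies (2). The statistic $V(M,L)$ of Wang et al. is exactly $T\hat v(0,M,L)$.

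Since change-points move with $T$, the observations form a triangular array. We take its rows on one probability space and assume nothing about the dependence between different rows.

**Assumption 2.1.** There are $r>0$ and numbers $\beta(l)=O(l^{-1-r})$ with the following property. For all $T,n,l$, the joint law of $(Z_t)_{t\le n}$ and $(Z_t)_{n+l\le t\le T}$ differs from the product of their laws by at most $\beta(l)$ on every measurable set.

This is absolute regularity at the rate that Wang et al. impose on their whole paper in their Section 2.4. Their definition by partitions gives the bound on finite unions of rectangles, and the monotone class theorem extends it to all measurable sets.

**Theorem 2.3.1.** *Under Assumption 2.1, let $\kappa=r/\{72(1+r)\}$. For arbitrary marginal laws,*
$$
e_T:=\max_{0\le K<M<L\le T}|\hat v(K,M,L)-v(K,M,L)|=O(T^{-\kappa})\quad\text{almost surely.}
$$

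## 3. Detection of Change-Points

### 3.1 Hierarchical Algorithm

Each estimator of Wang et al. is the middle coordinate $\hat M$ of a split $(\hat K,\hat M,\hat L)$ that maximizes $\hat v$ over all splits of certain windows. Their equations (3), (4) and (5) correspond to the following searches.

- **(S1)** Use only the window $(0,T]$.
- **(S2)** Use all windows $(0,L]$ with $L\le T$.
- **(S3)** Cut $(0,T]$ at the estimates already obtained. For each resulting segment $(K,K']$, use all windows $(K,L]$ with $L\le K'$.

Ties may be broken arbitrarily. The hierarchical algorithm starts with (S2) and then repeats (S3).

Let $\lambda_T$ be the maximum of $v$ over the splits searched. Comparing the chosen split with a maximizer of $v$ gives
$$
v(\hat K,\hat M,\hat L)\ge\hat v(\hat K,\hat M,\hat L)-e_T\ge\lambda_T-2e_T. \tag{4}
$$
A minimum segment size may be imposed, but none is needed. By (2), any minimum size up to $\lambda_TT$ retains the maximizers of $v$, and so preserves (4).

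### 3.2 Consistency

We begin with a single change.

**Assumption 3.1.** For some $1\le\tau<T$, we have $P_t=\mu_1$ for $t\le\tau$ and $P_t=\mu_2$ for $t>\tau$. The laws $\mu_1,\mu_2$ are fixed and $D_{1/2}(\mu_1,\mu_2)>0$.

In the settings of Theorem 2.1.1, the last condition just says that $\mu_1\ne\mu_2$.

**Theorem 3.2.1 (main theorem).** *Suppose Assumptions 2.1 and 3.1 hold, and let $\hat M$ be given by (S1). If $\tau=\lfloor\alpha_1T\rfloor$ with $\alpha_1\in(0,1)$, then*
$$
\hat M/T\to\alpha_1\quad\text{almost surely,}
$$
*with error $O(T^{-\kappa})$. More generally, for any $\tau$ and $a_T=\min(\tau,T-\tau)/T$,*
$$
\frac{|\hat M-\tau|}T\le\frac{e_T}{2a_T^3D_{1/2}(\mu_1,\mu_2)}. \tag{5}
$$

The first assertion contains Theorem 3.3.1 of Wang et al., without their assumption that the segments are stationary and ergodic. Inequality (5) also covers imbalanced segments, provided $a_TT^{\kappa/3}\to\infty$. Example 4.3 shows that some restriction on the imbalance is necessary.

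The next result allows any number and spacing of changes.

**Theorem 3.2.2.** *Suppose Assumption 2.1 holds and there is at least one change-point. Each of (S1)–(S3) satisfies $\lambda_T\,d(\hat M)^2\le2e_T$. Hence $d(\hat M)\to0$ almost surely on the event that $T^\kappa\lambda_T\to\infty$.*

To recover all the changes, we keep their number fixed.

**Assumption 3.2.** The number $k\ge1$ is fixed, and $0=T_0<T_1<\dots<T_{k+1}=T$ satisfy $T_i/T\to\alpha_i$, where $0=\alpha_0<\dots<\alpha_{k+1}=1$. We have $P_t=\mu_i$ for $T_{i-1}<t\le T_i$, where the $\mu_i$ are fixed and $D_{1/2}(\mu_i,\mu_{i+1})>0$ for $1\le i\le k$.

Let $\bar\mu_{x,x'}$ be the average over $(x,x']$ of the step function equal to $\mu_i$ on $(\alpha_{i-1},\alpha_i]$. On $0\le x\le x'\le1$ define
$$
v_\infty(x,x')=\frac{x(x'-x)}{x'}\,\|\bar\mu_{0,x}-\bar\mu_{x,x'}\|^2_{\bar\mu_{0,x'}},
$$
with value zero when $x\in\{0,x'\}$. Let $\mathscr A_1$ be the set of maximizers of $v_\infty(\cdot,1)$. Let $\mathscr A_2$ be the set of first coordinates of maximizers of $v_\infty$.

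**Theorem 3.2.3.** *Under Assumptions 2.1 and 3.2, the following hold almost surely.*

*(i) The distance from $\hat M/T$ to $\mathscr A_1$ tends to zero for (S1), and its distance to $\mathscr A_2$ tends to zero for (S2).*

*(ii) Let the hierarchical algorithm stop, without adding an estimate, as soon as the maximum of $\hat v$ is below $1/\log T$. For all large $T$ it returns exactly $k$ estimates. In increasing order, they satisfy $\max_i|\hat T_i-T_i|/T=O(T^{-\kappa/2})$.*

Theorems 3.2.2 and 3.2.3 replace Theorem 3.3.3 of Wang et al. That statement pairs the search (S2) with the population maximizers for (S1), and Example 4.1 disproves it. It also allows segments of length $T^b$ for every $b\in(0,1]$. Example 4.2 shows that changing the search to (S1) does not rescue that generality.

## 4. Counterexamples

All three examples take values in $\{0,1\}\subset\mathbb R$ and have independent observations. If $\mu,\nu,\omega$ give masses $p_1,p_2,p$ to the point $1$, only balls of radius zero contribute, and
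$$
\|\mu-\nu\|^2_\omega=\{p^2+(1-p)^2\}(p_1-p_2)^2. \tag{6}
$$

**Example 4.1 (the two searches have different limits).** Let $4$ divide $T$. Take $Z_t=1$ for $T/4<t\le T/2$ and $Z_t=0$ otherwise, so that $\hat v=v$. By (6),
$$
v_\infty(x,1)=\frac58\,\frac{c(x)^2}{x(1-x)},\qquad c(x)=\int_0^x\Big\{I\big(\tfrac14<s\le\tfrac12\big)-\tfrac14\Big\}ds.
$$
We have $|c(x)|\le\min(x,1-x)/4$, with equality at $x=1/2$. Thus $\mathscr A_1=\{1/2\}$, which is also the set $\mathscr A_T$ of Wang et al. for large $T$.

By Theorem 2.2.1, the search (S2) returns $T/4$ or $T/2$. Formula (6) gives $v(0,T/4,T/2)=1/16$. For every $L>T/2$ it gives $v(0,T/2,L)<1/16$, because $w\le1/4$, $p_1-p_2=1/2$ and $0<p<1$. So (S2) always returns $\hat M/T=1/4$, at distance $1/4$ from $\mathscr A_1$.

**Example 4.2 (a short segment).** Let the $Z_t$ be fair coin tosses, except that the $\lfloor T^{1/4}\rfloor$ observations after time $\lfloor T/2\rfloor$ are zero. With $S_M=\sum_{t\le M}(Z_t-1/2)$, formula (6) gives
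$$
T\hat v(0,M,T)=\phi_T\,\frac{T(S_M-MS_T/T)^2}{M(T-M)},\qquad \tfrac12\le\phi_T\le1.
$$
Kolmogorov's inequality gives $\max_M|S_M|=O_P(\sqrt T)$. Hence the maximum of $T\hat v$ over $T/4\le M\le3T/4$ is $O_P(1)$.

For fixed $M_0$, its maximum over $M\le M_0$ is at least $\max_{M\le M_0}S_M^2/(2M)-o_P(1)$. For fair tosses, $\sup_M S_M^2/M=\infty$ almost surely by the law of the iterated logarithm. Taking $M_0$ large shows that (S1) satisfies $\Pr(T/4\le\hat M\le3T/4)\to0$. Yet both change-point fractions tend to $1/2$.

**Example 4.3 (extreme imbalance).** Let the success probability change from $1/3$ to $1/2$ at $\tau=\lfloor\log T\rfloor$. Take independent rows, and choose the largest maximizer in (S1).

For a row of fair tosses, time reversal gives $\Pr(\hat M\ge T/2)\ge1/2$. The actual row has density at least $(2/3)^\tau\ge T^{-1/2}$ with respect to that law. By the second Borel–Cantelli lemma, $\hat M\ge T/2$ infinitely often, almost surely. Strong consistency therefore fails although both segment lengths tend to infinity.

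## 5. Conclusion

Under the stated mixing rate, sampling random times reduces uniform convergence of the Ball detection function to Hoeffding's inequality. Consistency for one change of positive Ball divergence then follows from the elementary bound (3), and a concavity argument handles several changes.

We have not tried to optimize the exponent $\kappa$. We also make no claim about the limiting distributions of Wang et al., or about their bootstrap stopping rule, which differs from the threshold in Theorem 3.2.3.

## Appendix: Proofs

### A.1 Proof of Theorem 2.3.1

We use Hoeffding's (1963) inequality: the mean of $m$ *iid* variables in $[-1,1]$ differs from its expectation by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/2}$.

*Step 1: time as a coordinate.* On $\{1,\dots,T\}\times\mathrm A$ consider the probabilities
$$
\hat Q=\frac1T\sum_t\delta_t\otimes\delta_{Z_t},\qquad Q=\frac1T\sum_t\delta_t\otimes P_t.
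$$
Given a split, let $f$ equal $(L-M)/T$ on $(K,M]$, $-(M-K)/T$ on $(M,L]$, and zero elsewhere. Define
$$
h\big((i,u),(j,y),(s,z),(t,z')\big)=I\big(i,j\in(K,L]\big)\,f(s)f(t)\,I(z,z'\in B_{uy}).
$$
There are at most $T^3$ such kernels, and each takes values in $[-1,1]$. Write $Q^4h$ for the integral of $h$ under the fourfold product of $Q$. With $q=(L-K)/T$,
$$
\frac1T\sum_{K<t\le L}P_t=qP_{K,L},\qquad \frac1T\sum_tf(t)P_t=qw\,(P_{K,M}-P_{M,L}).
$$
Hence $Q^4h=q^4wv$, and likewise $\hat Q^4h=q^4w\hat v$. By (2) we have $|\hat v-v|\le w\le q$, so
$$
|\hat v-v|^6\le q^4w\,|\hat v-v|\le\Delta_T:=\max_h|\hat Q^4h-Q^4h|.
$$
It remains to show that $\Delta_T=O(T^{-\gamma})$ almost surely, where $\gamma=6\kappa=r/\{12(1+r)\}$.

*Step 2: random times.* Put
$$
\epsilon=T^{-\gamma},\qquad m=\lceil\epsilon^{-3}\rceil,\qquad l=\lceil\epsilon^7T\rceil.
$$
Draw $U_1,\dots,U_{4m}$ independently and uniformly from $\{1,\dots,T\}$, independently of the data $Z$. Divide the pairs $(U_j,Z_{U_j})$ into $m$ consecutive groups of four, and let $Y_h$ be the average of $h$ over the groups. Then $E(Y_h\mid Z)=\hat Q^4h$.

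Let $F$ be the event $\max_h|Y_h-Q^4h|>\epsilon$. Let $G$ be the event that the drawn times are pairwise at least $l$ apart. Since $|Y_h-Q^4h|\le2$, taking conditional expectations gives
$$
\Delta_T\le\epsilon+2\Pr(G^c)+2R_T,\qquad R_T=\Pr(F\cap G\mid Z). \tag{7}
$$
A union bound gives $\Pr(G^c)\le\binom{4m}2\,2l/T=O(\epsilon)$.

*Step 3: comparison with independent draws.* Condition on times for which $G$ holds. By Assumption 2.1, making the latest sampled observation independent of the earlier ones changes any probability by at most $\beta(l)$. Repeat this backwards in time. At a total cost of at most $4m\beta(l)$, the $Z_{U_j}$ are replaced by conditionally independent variables $Z'_j$ with laws $P_{U_j}$.

Define the $Z'_j$ in this way off $G$ as well. Unconditionally, the pairs $(U_j,Z'_j)$ are *iid* with law $Q$. Hoeffding's inequality and a union bound over $h$ now yield
$$
ER_T=\Pr(F\cap G)\le4m\beta(l)+2T^3e^{-T^\gamma/2}.
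$$
Moreover,
$$
T^\gamma m\beta(l)=O\big(T^{4\gamma-(1-7\gamma)(1+r)}\big)=O(T^{-1-r/12}).
$$
Thus $\sum_TT^\gamma R_T$ has finite expectation, and its terms tend to zero almost surely. By (7), $\Delta_T=O(T^{-\gamma})$ almost surely. ∎

### A.2 Proof of Theorem 3.2.1

By (3) and (4),
$$
4a_T^3D_{1/2}(\mu_1,\mu_2)\frac{|\hat M-\tau|}T\le v(0,\tau,T)-v(0,\hat M,T)\le2e_T,
$$
which is (5). If $\tau=\lfloor\alpha_1T\rfloor$, then $a_T$ has a positive limit and $|\tau/T-\alpha_1|\le1/T$. Theorem 2.3.1 completes the proof. ∎

### A.3 Proofs of Theorems 2.2.1 and 3.2.2

Put $n=L-K$. For $x=(M-K)/n$, let
$$
C(x)=\frac1n\sum_{K<t\le M}(P_t-P_{K,L})=x(1-x)(P_{K,M}-P_{M,L}).
$$
Set $C(0)=C(1)=0$ and interpolate linearly. The function
$$
g(x)=\lambda x(1-x)-\frac nT\|C(x)\|^2_{P_{K,L}}
$$
vanishes at $0$ and $1$. At every split it equals $x(1-x)(\lambda-v)\ge0$.

Let $x_0<x_1$ be consecutive points among $0$, $1$ and the rescaled change-points inside the window. On $[x_0,x_1]$ the map $C$ is affine. Hence $g(x)-\lambda(x-x_0)(x_1-x)$ is an affine function minus a convex one, and is concave. It is nonnegative at both endpoints, and therefore throughout the interval. For a split in this interval we obtain
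$$
\lambda-v(K,M,L)\ge\lambda\cdot\frac{x-x_0}x\cdot\frac{x_1-x}{1-x}.
$$
The first fraction is $1$ if $x_0=0$. Otherwise $x_0$ corresponds to a change-point, and the fraction is at least $x-x_0\ge d(M)$. The second fraction is at least $d(M)$ in the same way. This proves Theorem 2.2.1.

Apply it to the chosen window with $\lambda=\lambda_T$. Together with (4), it gives $\lambda_Td(\hat M)^2\le2e_T$. Theorem 3.2.2 now follows from Theorem 2.3.1. ∎

### A.4 Proof of Theorem 3.2.3

We work on the event that $e_T=O(T^{-\kappa})$.

(i) If $(M/T,L/T)\to(x,x')$, then $v(0,M,L)\to v_\infty(x,x')$. For $0<x<x'$, this holds because the squared seminorm is a polynomial in finitely many convergent mixture weights. For $x\in\{0,x'\}$, it follows from (2).

Every point of the domain is such a limit, and we may take $L=T$ when $x'=1$. By (4), every limit point of $(\hat M/T,\hat L/T)$ therefore maximizes $v_\infty$. The maximum is over $x'=1$ for (S1) and over the whole domain for (S2). Compactness gives the claim.

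(ii) Put $\eta=T^{-\kappa/2}$. Suppose inductively that the first $j<k$ estimates lie within $O(\eta T)$ of $j$ distinct change-points. Let $T_i$ be the leftmost remaining change-point. Its current segment contains a searched window with
$$
K=T_{i-1}+O(\eta T),\qquad L=T_{i+1}+O(\eta T).
$$
The laws $P_{K,T_i}$ and $P_{T_i,L}$ are within $O(\eta)$ of $\mu_i$ and $\mu_{i+1}$ in total variation, and both parts have length of order $T$. By (1), there is a constant $c>0$ such that $\lambda_T\ge v(K,T_i,L)\ge c$ for large $T$.

The maximum of $\hat v$ is then at least $c/2$, so the algorithm continues. Theorem 3.2.2 places the new estimate within $O(\eta T)$ of a change-point. By (2) for $\hat v$, it is at least $cT/2$ from both ends of its segment. That change-point is therefore a new one, which completes the induction.

After $k$ steps, in each searched window all but at most $s=O(\eta T)$ of the marginal laws coincide. For every ball $B$ and every split of such a window,
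$$
|P_{K,M}(B)-P_{M,L}(B)|\le\frac s{M-K}+\frac s{L-M}=\frac s{wT}.
$$
The left side is also at most $1$, so its square obeys the same bound. Hence $v\le s/T$. The maximum of $\hat v$ is thus $O(\eta)$, which is eventually below $1/\log T$, and the algorithm stops. ∎

### A.5 Proof of Theorem 2.1.1

We use two classical facts.

- For a finite Borel measure $\omega$ on a finite dimensional normed space and $\psi\in L^1(\omega)$, the $\omega$-average of $\psi$ over $\bar B(u,s)$ tends to $\psi(u)$ as $s\downarrow0$, for $\omega$-almost every $u$ (Federer, 1969, 2.8.9, 2.8.18 and 2.9.8).
- Two finite Borel measures on a separable Banach space that agree on all closed balls are equal (Preiss and Tišer, 1991).

Suppose $D_{1/2}(\mu,\nu)=0$, and let $\omega=(\mu+\nu)/2$. For $\omega$-almost every $u$, the set $J=\{y:\mu(B_{uy})=\nu(B_{uy})\}$ has full $\omega$-measure. Call such a center $u$ good.

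Fix a good $u$ and a radius $s$. Let $W$ be the union of the concentric balls $B_{uy}$ with $y\in J\cap\bar B(u,s)$. It is either empty or the union of a nondecreasing sequence of these balls, so $\mu(W)=\nu(W)$. Since $J\cap\bar B(u,s)\subset W\subset\bar B(u,s)$, the two measures agree on $\bar B(u,s)$.

In finite dimension, the first fact now gives $d\mu/d\omega=1$ almost everywhere, so $\mu=\nu$.

Under full support, good centers are dense. Given any $z$ and $\eta>0$, choose a good $u$ within $\eta$ of $z$. Then
$$
\mu(\bar B(z,s))\le\mu(\bar B(u,s+\eta))=\nu(\bar B(u,s+\eta))\le\nu(\bar B(z,s+2\eta)).
$$
Letting $\eta\downarrow0$ and exchanging $\mu$ and $\nu$ shows that they agree on all closed balls. The second fact gives $\mu=\nu$. In both cases this contradicts the hypothesis. ∎

## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T., and Weiss, B. (1996), "Strong laws for L- and U-statistics," *Transactions of the American Mathematical Society*, 348, 2845–2866.

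Arcones, M. A. (1998), "The law of large numbers for U-statistics under absolute regularity," *Electronic Communications in Probability*, 3, 13–19.

Ben Hariz, S., Wylie, J. J., and Zhang, Q. (2007), "Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences," *Annals of Statistics*, 35, 1802–1826.

Blom, G. (1976), "Some properties of incomplete U-statistics," *Biometrika*, 63, 573–580.

Carlstein, E. (1988), "Nonparametric change-point estimation," *Annals of Statistics*, 16, 188–197.

Dehling, H., Giraudo, D., and Volný, D. (2023), "Some remarks on the ergodic theorem for U-statistics," arXiv:2302.04539.

Dubey, P., and Müller, H.-G. (2020), "Fréchet change-point detection," *Annals of Statistics*, 48, 3312–3335.

Dümbgen, L. (1991), "The asymptotic behavior of some nonparametric change-point estimators," *Annals of Statistics*, 19, 1471–1495.

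Federer, H. (1969), *Geometric Measure Theory*, Springer.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Matteson, D. S., and James, N. A. (2014), "A nonparametric approach for multiple change point analysis of multivariate data," *Journal of the American Statistical Association*, 109, 334–345.

Pan, W., Tian, Y., Wang, X., and Zhang, H. (2018), "Ball divergence: nonparametric two sample test," *Annals of Statistics*, 46, 1109–1137.

Preiss, D., and Tišer, J. (1991), "Measures in Banach spaces are determined by their values on balls," *Mathematika*, 38, 391–397.

Venkatraman, E. S. (1992), *Consistency Results in Multiple Change-Point Problems*, Ph.D. thesis, Stanford University.

Vostrikova, L. Yu. (1981), "Detecting 'disorder' in multidimensional random processes," *Soviet Mathematics Doklady*, 24, 55–59.

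Wang, X., Zhang, Q., Pan, W., Chen, X., and Zhang, H. (2018), "Hierarchical change-point detection for multivariate time series via a Ball detection function," arXiv:1808.01544.

Yoshihara, K. (1976), "Limiting behavior of U-statistics for stationary, absolutely regular processes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35, 237–252.

Yu, B. (1994), "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Probability*, 22, 94–116.

Zhang, Y., Zhu, C., and Shao, X. (2026), "Change-point detection for object-valued time series," arXiv:2606.00858.
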